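# Sharp step size thresholds for adaptive Langevin algorithms on Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive Langevin algorithms with untruncated drift for the standard Gaussian density on $\mathbb R^d$, with the eigenvalues of the proposal covariance confined to $[\underline h,\bar h]\subset(0,\infty)$. Marshall and Roberts obtain ergodicity under diminishing adaptation when $\bar h<4$. We find the exact threshold below which every diminishing adaptation is ergodic and above which some are not. It is $6+2\sqrt5$ for $d=1$ and $2+2\sqrt5$ for $d=2,3,4$. For $d\ge5$ it is the root of an explicit equation, and equals $4+16/d+O(d^{-2})$. For $d\ge2$ we also find the exact threshold above which slowly rotating a proposal covariance can send the chain to infinity.

## 1 Introduction

A Metropolis-Hastings chain for a density $\pi$ on $\mathbb R^d$ moves from $x$ by drawing a candidate $y$ from a density $q(x,\cdot)$ and keeping it with probability
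$$\alpha(x,y)=1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
If $q$ is fixed and positive, the chain converges to $\pi$ however badly $q$ has been tuned. This guarantee can be lost when $q$ is tuned during the run. The usual safeguards are to keep the tuning parameters in a compact set and to let the adaptation diminish. We determine when these two safeguards suffice for Langevin proposals and a Gaussian target.

### 1.1 Langevin proposals

The Metropolis-adjusted Langevin algorithm (MALA) with positive definite proposal covariance $H$ uses
$$q_H(x,\cdot)=N\big(x+\tfrac12H\nabla\log\pi(x),\,H\big).$$
In the notation of [10], $H=h\Gamma$, where $h$ is the step size and $\det\Gamma=1$. We write $\mathcal L(\underline h,\bar h)$ for the set of symmetric matrices with spectrum in $[\underline h,\bar h]$, where always $0<\underline h\le\bar h<\infty$.

For $\pi=N(0,I_d)$ the proposal has mean $(I-H/2)x$, and
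$$\alpha_H(x,y)=1\wedge\exp\{(x^THx-y^THy)/8\}.\tag{1}$$
A Gaussian target with covariance $\Sigma$ reduces to this one on replacing $H$ by $\Sigma^{-1/2}H\Sigma^{-1/2}$.

### 1.2 Adapting the proposal parameters

An adaptive algorithm chooses a new matrix $H_n$ after each iteration, using the history of the run. Roberts and Rosenthal [12] prove ergodicity from diminishing adaptation and simultaneous geometric drift and minorisation. Subgeometric versions appear in [2, 4], with rates in [5]. All of these take the drift condition as a hypothesis. Craiu et al. [6] avoid it by, among other restrictions, adapting only while the chain is in a bounded set. Some such hypothesis is needed: [9] constructs a transient adaptive Gibbs sampler on a specially designed countable space.

For Langevin proposals, Atchadé [1] obtains a simultaneous drift condition by truncating the gradient, and Part II of [2] treats heavy-tailed targets. Marshall and Roberts [10] dispense with truncation. For the standard Gaussian, the restriction in their Section 5 becomes the following.

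**Condition 1.2.1** (Marshall and Roberts). *The matrices $H_n$ lie in $\mathcal L(\underline h,\bar h)$ with $\bar h<4$.*

Later work on MALA, such as [8], gives more easily checked conditions for geometric ergodicity. No argument of that kind can raise the constant 4, because the kernel with $H=hI$ and $h>4$ is not geometrically ergodic [13]. We know of no earlier result deciding whether all diminishing adaptations are ergodic for some $\bar h>4$.

We identify two thresholds. Below $h^{\rm e}_d$ every diminishing adaptation is ergodic. Above it, some diminishing adaptation spends a vanishing proportion of its time in every bounded set. Below $h^{\rm r}_d$ every adaptation is recurrent. Above it, some diminishing adaptation escapes to infinity with positive probability.

| $d$ | 1 | 2, 3, 4 | 5 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|
| $h^{\rm e}_d$ | $6+2\sqrt5$ | $2+2\sqrt5$ | $\approx6.25$ | $\approx5.29$ | $4+16/d+O(d^{-2})$ |
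| $h^{\rm r}_d$ | $\infty$ | $8$ | $8$ | $\approx5.87$ | $4+16/d+O(d^{-2})$ |

Thus the constant in Condition 1.2.1 can be improved in every dimension, by a factor of exactly the golden ratio in dimensions two to four. No constant larger than 4 works in all dimensions. For $d\ge2$ the counterexamples keep the step size and the spectrum of $\Gamma$ fixed, and only rotate $\Gamma$.

We also show that for the targets $e^{-\gamma|x|^\beta}$ with $\beta>2$, every nondegenerate interval of step sizes admits a non-ergodic diminishing adaptation.

## 2 Adaptive MCMC algorithms

In this section $\pi$ is any positive $C^1$ density. Put $f_H=q_H\alpha_H$ and $a_H(x)=\int f_H(x,y)\,dy$, so that the MALA kernel is
$$\mathcal P_H(x,dy)=f_H(x,y)\,dy+(1-a_H(x))\,\delta_x(dy).$$
An *adaptive chain* in $\mathcal L=\mathcal L(\underline h,\bar h)$ is a process $(X_n,H_n)\in\mathbb R^d\times\mathcal L$ with a fixed starting point, adapted to a filtration $(\mathcal F_n)$, such that $X_{n+1}$ has law $\mathcal P_{H_n}(X_n,\cdot)$ given $\mathcal F_n$. It is *ergodic* if the law of $X_n$ tends to $\pi$ in total variation. The letters $c,C$ denote positive constants that may change from line to line.

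**Condition 2.0.1** (Diminishing adaptation). *$\|H_{n+1}-H_n\|\to0$ in probability.*

The condition used in [10, 12] is that $\sup_x\|\mathcal P_{H_{n+1}}(x,\cdot)-\mathcal P_{H_n}(x,\cdot)\|\to0$ in probability. For the Gaussian target this implies Condition 2.0.1. Indeed, for fixed $x\ne0$ we have $f_H(x,\cdot)=q_H(x,\cdot)$ near the origin, so $H\mapsto\mathcal P_H(x,\cdot)$ is a continuous injection on the compact set $\mathcal L$.

Our counterexamples satisfy both versions. For $r_1,r_2>0$, say that an adaptation has *order* $(r_1,r_2)$ if
$$\|H_{n+1}-H_n\|\le Cn^{-r_1}\ \text{ surely},\qquad\mathbb P(H_{n+1}\ne H_n)\le Cn^{-r_2}.$$

**Condition 2.0.2** (Simultaneous drift). *There are a continuous $V\ge1$ tending to infinity with $|x|$, a ball $\mathcal B$, and constants $\eta<1$ and $K<\infty$ such that, for all $H\in\mathcal L$,*
$$\mathcal P_HV\le V-V^\eta\ \text{ off }\mathcal B,\qquad\mathcal P_HV\le K\ \text{ on }\mathcal B.$$

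The next result is a variant of those in [2, 4]. We prove it because Condition 2.0.1 is weaker than their assumption. The function $\Psi$ in the proof comes from [7].

**Theorem 2.0.3.** *Under Condition 2.0.2, every adaptive chain in $\mathcal L$ visits $\mathcal B$ infinitely often almost surely. If $\eta>0$, every adaptive chain in $\mathcal L$ satisfying Condition 2.0.1 is ergodic.*

*Proof.* From any given time until the next visit to $\mathcal B$, $V(X_n)$ is a nonnegative supermartingale with expected decrements at least $V(X_n)^\eta$. If there is no such visit, then almost surely $V(X_n)$ is bounded and $\sum_nV(X_n)^\eta<\infty$. These are incompatible, which proves the first claim.

Let $\eta>0$ and $\Psi(t,j)=(t^{1-\eta}+(1-\eta)j)^{1/(1-\eta)}$. This is increasing and concave in $t$, and $\Psi(t-t^\eta,j+1)\le\Psi(t,j)$. Hence $\mathcal P_H\Psi(V,j+1)\le\Psi(V,j)$ off $\mathcal B$. Decomposing according to the last visit to $\mathcal B$ before time $n$ gives
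$$\sup_n\mathbb P(V(X_n)>t)\le(K+V(X_0))\sum_{j\ge0}\Psi(t,j)^{-1}.$$
The right side tends to zero as $t\to\infty$, so $(X_n)$ is tight.

The map $(x,H)\mapsto f_H(x,\cdot)$ is continuous into $L^1$. Splitting at the first accepted move shows that $\|\mathcal P_H^k(x,\cdot)-\pi\|$ is continuous in $(x,H)$. It decreases to zero as $k\to\infty$, since an irreducible aperiodic Metropolis-Hastings chain converges from every point [14, Theorem 1 and Corollary 2]. By Dini's theorem the convergence is uniform on compact sets.

For $|\phi|\le1$,
$$\mathbb E\big[\phi(X_{n+k})-\mathcal P^k_{H_n}\phi(X_n)\big]=\sum_{j<k}\mathbb E\big[(\mathcal P_{H_{n+j}}-\mathcal P_{H_n})\mathcal P_{H_n}^{k-j-1}\phi(X_{n+j})\big].$$
For fixed $k$ this tends to zero uniformly in $\phi$, by tightness, Condition 2.0.1 and uniform continuity on compact sets. Now let $k\to\infty$, using tightness again. □

## 3 Ergodicity of the adaptive algorithm

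In Sections 3 and 4, $\pi=N(0,I_d)$. For $h\ge4$ define
$$s(h)=\frac12-\frac2h,\qquad\ell(h)=\frac h4-s(h),\qquad A(h)=\frac{(h-4)^2}{4h},\qquad v(h)=\frac h{2+\sqrt{2h-4}}.$$
Note that $\ell=1+A+s$ and that $A$ is increasing. Put
$$M_d(h,\theta)=\frac s{s+\theta}\cdot\frac\ell{\ell-\theta}\cdot(1-\theta v)^{-(d-1)/2},\tag{2}$$
with the last factor omitted if $d=1$. Its derivative in $\theta$ at zero is
$$M_d'(h)=\frac1\ell-\frac1s+\frac{(d-1)v}2.$$

Set $h_1^{\rm e}=6+2\sqrt5$ and $h_1^{\rm r}=\infty$. For $d\ge2$ set
$$h_d^{\rm e}=\sup\{h\in(4,2+2\sqrt5):M_d(h,A(h))<1\},\qquad h_d^{\rm r}=\sup\{h\in(4,8):M_d'(h)<0\}.$$

**Lemma 3.0.1.** *Let $d\ge2$.*

1. *For $0<\theta\le1/4$, both $M_d(h,\theta)$ and $M_d'(h)$ are strictly increasing in $h\in(4,8]$.*
2. *$M_d(h,A(h))$ is less than 1 on $(4,h_d^{\rm e})$ and greater than 1 on $(h_d^{\rm e},2+2\sqrt5)$.*
3. *Both thresholds exceed 4 and equal $4+16/d+O(d^{-2})$. Moreover $h_d^{\rm e}=2+2\sqrt5$ exactly when $d\le4$, and $h_d^{\rm r}=8$ exactly when $d\le5$.*

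*Proof.* See Appendix A. □

Our main result is the following.

**Theorem 3.0.2.** *Let $\pi=N(0,I_d)$.*

1. *If $\bar h<h_d^{\rm e}$, every adaptive chain in $\mathcal L(\underline h,\bar h)$ satisfying Condition 2.0.1 is ergodic.*
2. *If $\bar h<h_d^{\rm r}$, there is a ball that every adaptive chain in $\mathcal L(\underline h,\bar h)$ visits infinitely often almost surely.*
3. *If $\bar h>h_d^{\rm e}$ and $r_1,r_2>0$ are small enough, there is an adaptation in $\mathcal L(2,\bar h)$ of order $(r_1,r_2)$ under which, from every starting point, the proportion of time spent in any bounded set tends to zero almost surely.*
4. *If $d\ge2$, $\bar h>h_d^{\rm r}$, and $r_1,r_2>0$ satisfy $r_1+r_2<1$, there is an adaptation in $\mathcal L(2,\bar h)$ of order $(r_1,r_2)$ under which $\mathbb P(|X_n|\to\infty)>0$ from every starting point.*

The mechanism is as follows. Call $|x|^2/2$ the *energy* of $x$. At energy $E$ the chain can wait about $e^{A(\bar h)E}$ iterations for an accepted move, which gives even a slow adaptation time to choose the next kernel. Ergodicity depends on whether such choices can produce climbs to energy $E$ with probability greater than $e^{-A(\bar h)E}$.

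We prove parts 1 and 2 in this section, and parts 3 and 4 in Section 4.

### 3.1 A formula for accepted moves

We use exponential tilting followed by a local limit estimate, in the manner of Bahadur and Ranga Rao [3]. By rotational symmetry take $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For a move from $x$ to $y$ write
$$\Delta=\tfrac12(|y|^2-|x|^2),\qquad D=\tfrac12(y^THy-x^THx).$$
For $0\le\mu<1/4$, equation (1) reads $\alpha_H=e^{-\mu D}\psi_\mu(D)$, where
$$\psi_\mu(t)=e^{\mu t}\wedge e^{-(1/4-\mu)t}\le1,\qquad J(\mu):=\int\psi_\mu=\frac1{\mu(1-4\mu)}\in(0,\infty].$$
Let $b_i=\lambda_i/2-1$, and suppose that each $u_i=1+\mu\lambda_i^2-\theta\lambda_i$ is positive. Completing the square gives
$$\int f_H(x,y)e^{\theta\Delta}\,dy=\Big(\prod_iu_i^{-1/2}\Big)e^{G(\mu,\theta)}\,\mathbb E_{\mu,\theta}\psi_\mu(D),\tag{3}$$
$$G(\mu,\theta)=\sum_i\frac{x_i^2}{2\lambda_i}\Big(u_i+\frac{b_i^2}{u_i}-1-b_i^2\Big).$$
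Under $\mathbb E_{\mu,\theta}$ the $y_i$ are independent $N(-b_ix_i/u_i,\lambda_i/u_i)$ variables. We may therefore write
$$D=m+\sigma\xi_1+\xi^T\Lambda\xi,\qquad m=\frac12\sum_i\lambda_ix_i^2\Big(\frac{b_i^2}{u_i^2}-1\Big),\qquad\sigma^2=\sum_i\frac{\lambda_i^3b_i^2x_i^2}{u_i^3},$$
where $\xi$ is standard normal and $\|\Lambda\|=\max_i\lambda_i^2/(2u_i)$.

**Lemma 3.1.1.** *Let $D_n=m_n+\sigma_n\xi_1+\xi^T\Lambda_n\xi$, with $\sigma_n\to\infty$ and $\Lambda_n$ bounded. Let $0\le\mu_n\to\mu<1/4$, and put $I_n=\sqrt{2\pi}\,\sigma_n\mathbb E\psi_{\mu_n}(D_n)$.*

1. *If $\mu>0$, then $\limsup I_n\le J(\mu)$, whatever the $m_n$.*
2. *If the $m_n$ are bounded, then $\liminf I_n\ge J(\mu)$.*

*Proof.* The complement of the cube $\max_i|\xi_i|\le\sigma_n^{1/2}$ has probability $o(1/\sigma_n)$. On the cube, $\partial D_n/\partial\xi_1=\sigma_n(1+o(1))$ uniformly, so we may substitute $t=D_n$ for $\xi_1$. Bounding the density of $\xi_1$ by $(2\pi)^{-1/2}$ gives part 1. If $m_n$ is bounded, the value of $\xi_1$ corresponding to fixed $t,\xi_2,\dots,\xi_d$ tends to zero, and Fatou's lemma gives part 2. □

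We now choose the tilt. Put $\nu(h)=s(h)/h$, so that $1+\nu(h)h^2=h/2-1$. The function $\nu$ increases on $[4,8]$ from 0 to its maximum $1/32$.

For $\theta=0$ and $x\ne0$, let $\mu(x,H)$ be the least $\mu\ge0$ for which $m\le0$. Since $u_i\ge|b_i|$ once $\mu\ge\nu(\lambda_i\vee4)$,
$$\mu(x,H)\le\max_i\nu(\lambda_i\vee4),\quad\text{with equality if }d=1.\tag{4}$$

**Lemma 3.1.2.** *For $\bar h\ge4$, uniformly in $H\in\mathcal L(\underline h,\bar h)$ and with $\mu=\mu(x,H)$,*
$$\mathbb E_{\mu,0}\psi_\mu(D)\ge e^{-C(1+|x|)},\qquad a_H(x)\ge e^{-A(\bar h)|x|^2/2-C(1+|x|)}.$$

*Proof.* Either $m=0$, or $m<0$ and $\mu=0$. In both cases $\psi_\mu(m)=1$. As $\log\psi_\mu$ is $\frac14$-Lipschitz, Jensen's inequality gives the first bound.

For $u\ge1$ we have $u+b^2/u-1-b^2\ge-(|b|-1)_+^2$. Also $(|b_i|-1)_+^2/\lambda_i=A(\lambda_i\vee4)$. Thus $G(\mu,0)\ge-A(\bar h)|x|^2/2$, and (3) gives the second bound. □

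### 3.2 The drift condition

Let $R_H(x)=a_H(x)^{-1}\int f_H(x,y)e^{\theta\Delta}dy$ be the mean of $e^{\theta\Delta}$ given acceptance.

**Lemma 3.2.1.** *Let $\bar h>4$ and $\theta>0$. If $d=1$, assume $\theta<1$. If $d\ge2$, assume*
$$\theta\le\tfrac14,\qquad\theta<8/\bar h-1,\qquad M_d(\bar h,\theta)<1.$$
*Then $\limsup_{|x|\to\infty}\sup_{H\in\mathcal L(\underline h,\bar h)}R_H(x)<1$.*

*Proof.* Let $\mu=\mu(x,H)$. By (4) we can write $\mu=\nu(g)$ with $g\in[4,\bar h]$. For $d\ge2$ this uses $\bar h<8$, and for $d=1$ we take $g=\lambda_1\vee4$.

We apply (3) to the denominator of $R_H$ with parameters $(\mu,0)$, and to the numerator with $(\mu',\theta)$, where $\mu'=\mu+\theta/g$. We have $\mu'<1/4$ because $\theta<1\le\ell(g)$. Primes will mark the quantities belonging to the numerator, so that
$$u_i=1+\mu\lambda_i^2,\qquad u_i'=u_i-\theta\lambda_i(1-\lambda_i/g).$$

*The determinants.* With $v=v(g)$ one has $4v(v\mu+1/g)=1$. The quadratic $v(1+\mu\lambda^2)-\lambda(1-\lambda/g)$ therefore has a double root, and
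$$\lambda(1-\lambda/g)\le v(g)(1+\mu\lambda^2),\quad\text{with equality at }\lambda=2v(g).\tag{5}$$
Hence $u_i'/u_i\ge1-\theta v(g)$, which is at least $1/2$ when $d\ge2$. When $d=1$, either $\lambda_1=g$ or $v(g)=1$, so $u_1'/u_1\ge1-\theta$. In particular (3) applies.

*The exponents.* The factorisations
$$u_i-b_i=(1-\lambda_i/g)(2-\mu g\lambda_i),\qquad u_i+b_i=\lambda_i(\tfrac12+\mu\lambda_i)$$
give $u_iu_i'-b_i^2=\lambda_i(1-\lambda_i/g)F(\lambda_i)$, where
$$F(\lambda)=(2-\mu g\lambda)(\tfrac12+\mu\lambda)-\theta(1+\mu\lambda^2).\tag{6}$$
Consequently
$$G(\mu',\theta)-G(\mu,0)=-\frac\theta2\sum_i\frac{x_i^2\lambda_i(1-\lambda_i/g)^2F(\lambda_i)}{u_iu_i'}.\tag{7}$$

Suppose $d\ge2$. The function $F$ is concave and $F(0)=1-\theta>0$. Also
$$\mu g\bar h\le\mu\bar h^2\le\nu(\bar h)\bar h^2=\bar h/2-2,$$
so $2-\mu g\bar h\ge4-\bar h/2>\theta\bar h/2$. It follows that
$$F(\bar h)>\frac\theta2\Big(\frac{\bar h}2-2-\mu\bar h^2\Big)\ge0.$$
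Thus $F$ is positive on $[0,\bar h]$, and by compactness it is bounded away from zero uniformly in $g$. If $d=1$, then either $\lambda_1=g$, or $\mu=0$ and $F\equiv1-\theta$. In all cases (7) gives
$$G(\mu',\theta)-G(\mu,0)\le-c|(H-gI)x|^2.\tag{8}$$

*The limit.* Take a sequence $(x_n,H_n)$ attaining the upper limit in the statement, with each $H_n$ diagonal. Passing to a subsequence, assume that $H_n\to H$, $g_n\to g$ and $x_n/|x_n|\to\omega$.

If $H\omega\ne g\omega$, then (3), (8) and Lemma 3.1.2 show that $R_{H_n}(x_n)\le e^{-c|x_n|^2+C|x_n|}\to0$.

Otherwise $\lambda_i=g$ whenever $\omega_i\ne0$. For these indices, of which there is at least one, $u_i$, $u_i'$ and $b_i$ all tend to $g/2-1\ge1$. So $\sigma_n/|x_n|$ and $\sigma_n'/|x_n|$ have the same positive limit, and
$$\lim\prod_i(u_i/u_i')^{1/2}\le(1-\theta v(g))^{-(d-1)/2}.$$
Apply part 1 of Lemma 3.1.1 to the numerator and part 2 to the denominator. In the denominator we may take $m_n=0$: if $m_n<0$ then $\mu_n=0$, and $\psi_0$ is nonincreasing. Together with (8) this gives
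$$\limsup R_{H_n}(x_n)\le(1-\theta v(g))^{-(d-1)/2}\,\frac{J(\nu(g)+\theta/g)}{J(\nu(g))}=M_d(g,\theta),$$
which is zero if $g=4$.

For $d\ge2$, Lemma 3.0.1 gives $M_d(g,\theta)\le M_d(\bar h,\theta)<1$. For $d=1$ we have $M_1(g,\theta)<1$ because
$$(s+\theta)(\ell-\theta)-s\ell=\theta(1+A-\theta).\tag{9}$$
This completes the proof. □

*Proof of Theorem 3.0.2, parts 1 and 2.* We may enlarge $\bar h$ so that $\bar h>4$. Let $\theta$ be as in Lemma 3.2.1 and put $V(x)=e^{\theta|x|^2/2}$. Then
$$\mathcal P_HV-V=-Va_H(1-R_H).$$
For $x$ in a ball, $f_H(x,y)\le C\pi(y)$, so $\mathcal P_HV$ is bounded there because $\theta<1$. By Lemmas 3.1.2 and 3.2.1, Condition 2.0.2 holds for every $\eta<1-A(\bar h)/\theta$.

If $\bar h<h_d^{\rm r}$, every sufficiently small $\theta$ is admissible, and Theorem 2.0.3 gives part 2.

For $h>4$,
$$A(h)<1\iff h<6+2\sqrt5,\qquad A(h)<8/h-1\iff h<2+2\sqrt5,\tag{10}$$
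and $A(2+2\sqrt5)=\sqrt5-2<1/4$. So if $\bar h<h_d^{\rm e}$, some $\theta>A(\bar h)$ is admissible. We can then take $\eta>0$, and Theorem 2.0.3 gives part 1. □

## 4 Description of the non-ergodic algorithms

Fix $h>4$, $k\in[2,h]$ and $\rho\ge0$. For a unit vector $e$ let
$$H[e]=kI+(h-k)ee^T.$$
The *offset* of $(x,e)$ is the distance from $x$ to the line $\mathbb Re$. When $d=1$ we have $H[e]=h$ and take $\rho=0$.

For $N$ a power of two and $N\le n<2N$, put $c(n)=N^{-r_1}$ and $p(n)=N^{-r_2}$. At $n=0$ use $N=1$. Write $r=r_1+r_2$.

**Algorithm 1** (Rotation, $d\ge2$). *Here $H_n=H[e_n]$.*

1. *Draw $X_{n+1}$ from $\mathcal P_{H_n}(X_n,\cdot)$.*
2. *If $|X_{n+1}|>\rho$, then with probability $p(n)$ turn $e_n$, in a plane containing $e_n$ and $X_{n+1}$, so as to bring the offset towards $\rho$. Turn through the angle $c(n)$, stopping early if the offset reaches $\rho$. In all other cases leave $e_n$ unchanged.*

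Ties are broken in any measurable way.

**Algorithm 2** (Switching). *Here $H_n=h_nI$ with $h_n$ in a given interval, and a set $F_N\subset\mathbb R^d$ is given for each $N$.*

1. *Draw $X_{n+1}$ from $\mathcal P_{H_n}(X_n,\cdot)$.*
2. *With probability $p(n)$, move $h_n$ by $c(n)$ towards the upper endpoint if $X_{n+1}\in F_N$ and towards the lower endpoint otherwise, stopping on arrival.*

Both algorithms have order $(r_1,r_2)$. Call a state *aligned* if step 2 has reached its goal. The parameter then stays fixed until the next accepted move.

Suppose that the chain is at a point where its acceptance probability remains at most $\bar a$, with $|X_n|>\rho$ in the case of Algorithm 1. Suppose also that $c(n)\ge c_0$ and $p(n)\ge p_0$ up to a time $T\le\infty$. Alignment needs at most $C/c_0$ adaptation steps, each of which takes at most $1/p_0$ iterations on average. Hence
$$\mathbb P(\text{the chain moves before alignment and before time }T)\le\frac{C\bar a}{c_0p_0}.\tag{11}$$

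### 4.1 Choice of the parameters

Let $\mu=\nu(h)$, $u=1+\mu k^2$ and $b=k/2-1$. Take independent random variables $D_*$ and $Z$, where $D_*$ has density $\psi_\mu/J(\mu)$ and $Z\sim N(-bz_0/u,(k/u)I_{d-1})$ with $|z_0|=\rho$. Put
$$\Delta_*=D_*/h+\tfrac12(1-k/h)(|Z|^2-\rho^2).$$

**Lemma 4.1.1.**

1. *If $(x,e)$ has offset $w$, then $a_{H[e]}(x)\le\exp\{-A(h)|x|^2/2+Cw^2\}$.*
2. *Let $(x,e)$ have offset $\rho$. Condition on a move to $y$ being accepted, and let $W$ be the offset of $(y,e)$. As $|x|\to\infty$, $(\Delta,W)$ converges in total variation to $(\Delta_*,|Z|)$, and some exponential moment of $|\Delta|+W^2$ stays bounded.*

*Proof.* Take $e$ to be the first coordinate vector, and use (3) with parameters $(\mu,0)$. Then $u_1=b_1$ and $G=-A(h)x_1^2/2+O(w^2)$, which gives part 1.

For part 2 write $y=(y_1,z)$. The law of an accepted move is the tilted law reweighted by $\psi_\mu(D)$. Under the tilted law, $z$ is distributed as $Z$ and is independent of $y_1\sim N(-x_1,h/b_1)$. Moreover
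$$D=\tfrac h2(y_1^2-x_1^2)+\tfrac k2(|z|^2-\rho^2).$$
The conditional density of $D$ given $z$, multiplied by $\sqrt{2\pi}\,\sigma$, therefore tends to 1 pointwise. Since $m$ does not depend on $x_1$, Lemma 3.1.1 gives $\sqrt{2\pi}\,\sigma\mathbb E_{\mu,0}\psi_\mu(D)\to J(\mu)$. By Scheffé's lemma the accepted pair $(D,z)$ converges in total variation to $(D_*,Z)$. Finally, $\Delta=D/h+\frac12(1-k/h)(|z|^2-\rho^2)$ and $W=|z|$.

For the moment bound, note that $\psi_\mu(t)e^{\epsilon|t|}\le\psi_{\mu+\epsilon}(t)+\psi_{\mu-\epsilon}(t)$. Apply part 1 of Lemma 3.1.1 to $y_1$ alone. That bound is uniform in $m_n$, so for small $\epsilon$ and large $|x|$,
$$\sigma\,\mathbb E_{\mu,0}[\psi_\mu(D)e^{\epsilon|D|}\mid z]\le C\quad\text{for all }z.$$
Multiply by $e^{\epsilon|z|^2}$ and integrate. □

Let $u'=u-\theta k(1-k/h)$, and let $F$ be given by (6) with $g=h$. For $0\le\theta<\ell(h)$ with $u'>0$, a Gaussian integral and the factorisation behind (7) give
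$$\mathbb Ee^{\theta\Delta_*}=M_1(h,\theta)\Big(\frac u{u'}\Big)^{(d-1)/2}\exp\Big\{-\frac{\theta\rho^2k(1-k/h)^2F(k)}{2uu'}\Big\}.\tag{12}$$
We also record that
$$F(h)=(h/2-1)(8/h-1-\theta).\tag{13}$$

**Lemma 4.1.2.** *Write $A_1=A(h)$ if $d\ge2$, and $A_1=A(\bar h)$ if $d=1$.*

1. *If $\bar h>h_d^{\rm e}$, we can choose $h\in(4,\bar h)$, $k$, $\rho$ and $\theta\in(0,A_1)$ so that $\mathbb Ee^{\theta\Delta_*}>1$.*
2. *If $d\ge2$ and $\bar h>h_d^{\rm r}$, we can choose $h\in(4,\bar h)$, $k$ and $\rho$ so that $\mathbb E\Delta_*>0$.*

*Proof.* If $d=1$ then $A(\bar h)>1$. Take $h$ close to 4 and $1+A(h)<\theta<A(\bar h)\wedge\ell(h)$, and use (9).

For $d\ge2$ take $h$ slightly above the relevant threshold. There are two cases.

Suppose first that the threshold is less than $2+2\sqrt5$ in part 1, or less than 8 in part 2. Take $\rho=0$ and $k=2v(h)\in[2,h]$. By (5), the right side of (12) is $M_d(h,\theta)$. Lemma 3.0.1 now gives part 1, with $\theta$ slightly below $A(h)$. It also gives part 2, since $\mathbb E\Delta_*=M_d'(h)$.

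In the remaining case of part 1, (10) lets us choose $0<8/h-1<\theta<A(h)<1$. By (13) there is $k$ slightly below $h$ with $F(k)<0$ and $u'>0$. Then (12) tends to infinity with $\rho$.

In the remaining case of part 2 we have $h>8$. By (13) there is $k$ slightly below $h$ such that $F(k)<0$ at $\theta=0$. The derivative of (12) at $\theta=0$ then tends to infinity with $\rho$. □

In the first case the outward push comes from noise in the $d-1$ transverse directions, an effect familiar from controlled random walks [11]. In the second case it comes from the acceptance step. That step nearly preserves $x^THx$, while the ellipsoid $\{y:y^THy=x^THx\}$ is kept slightly tilted away from $x$.

### 4.2 Proof of Theorem 3.0.2, part 3

Take the parameters from part 1 of Lemma 4.1.2, and let $(\Delta_i,Z_i)$ be independent copies of $(\Delta_*,Z)$. There are $j\ge1$ and $L>0$ with $\mathbb P(\Delta_1+\dots+\Delta_j>L)>e^{-\theta L}$. Otherwise $(\mathbb Ee^{t\Delta_*})^j\le\theta/(\theta-t)$ for all $j$ and all $t\in(0,\theta)$, which would force $\mathbb Ee^{\theta\Delta_*}\le1$. So for some $B\ge1\vee\rho$,
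$$\mathbb P\Big(\sum_{i\le j}\Delta_i>L,\ \max_{i\le j}\big(|\Delta_i|\vee|Z_i|\big)\le B\Big)>e^{-\theta L}.\tag{14}$$
Define
$$E_{\rm lo}=\frac{2r\log N}{A(h)},\qquad E_{\rm hi}=\frac{(1+r)\log N}{A_1},\qquad\zeta=\frac{2r\bar h}{A(h)}+\frac{(1+r)\theta}{A_1}.$$
Take $r$ so small that $\zeta<1$ and $E_{\rm lo}<E_{\rm hi}$ for $N>1$.

For $d\ge2$ use Algorithm 1. For $d=1$ use Algorithm 2 on $[h,\bar h]$, with $F_N=\{x:x^2/2\ge E_{\rm hi}\}$. Fix a ball $\mathcal B$. We claim that, for large $N$ and $N\le n<2N$,
$$\mathbb P(X_t\notin\mathcal B\text{ for }n<t<2N\mid\mathcal F_n)\ge cN^{-\zeta}\quad\text{on }\{X_n\in\mathcal B\}.\tag{15}$$
In proving this we may keep $N$ fixed in the algorithm after time $2N$, since doing so does not affect the event.

Let $d\ge2$. We construct an excursion in three stages.

*Entry.* For $x\in\mathcal B$ and large $|y|$, equation (1) gives $f_H(x,y)\ge e^{-\bar h|y|^2/4}$ for all $H\in\mathcal L(2,\bar h)$. So with probability at least $e^{-\bar hE_{\rm lo}}$ the next iteration moves to within distance 1 of $(\sqrt{2E_{\rm lo}}+1)e_n$. The energy is then at least $E_{\rm lo}$ and the offset is at most 1.

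*Climb.* Consider a point with energy at least $E_{\rm lo}-jB$ and offset at most $B$. The offset stays at most $B$ during alignment. By (11) and Lemma 4.1.1, the chain moves before alignment with probability $O(N^rN^{-2r})=o(1)$.

Now start from an aligned state with energy at least $E_{\rm lo}$. By part 2 of Lemma 4.1.1 and (14), with probability at least $e^{-\theta L}$ the following all happen: the next $j$ accepted moves are each followed by alignment, the energy stays at least $E_{\rm lo}-jB$, and it rises in total by more than $L$. Repeating this at most $\lceil E_{\rm hi}/L\rceil$ times, the chain reaches an aligned state with energy at least $E_{\rm hi}$, without visiting $\mathcal B$, with probability at least $ce^{-\theta E_{\rm hi}}$.

*Wait.* The acceptance probability is now $O(N^{-1-r})$. With probability $1-o(1)$ there is no move in the next $N$ iterations.

Multiplying the three bounds gives (15).

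Let $d=1$. The acceptance probability at energy $E$ is at most $e^{-A(h_n)E}\le e^{-A(h)E}$. Until it first enters $F_N$, the chain agrees with one that always steers $h_n$ towards $h$, and the entry and climb estimates apply to that chain. After entering $F_N$, it reaches $h_n=\bar h$ before moving with probability $1-o(1)$, by (11). The waiting estimate then applies with $A_1=A(\bar h)$. This proves (15) for $d=1$.

The events "$n$ is the last visit to $\mathcal B$ in $[N,2N)$" are disjoint. Hence (15) gives
$$\sum_{n=N}^{2N-1}\mathbb P(X_n\in\mathcal B)\le CN^\zeta.\tag{16}$$
The proportions of the blocks $[N,2N)$ spent in $\mathcal B$ thus have summable expectations, and so tend to zero almost surely. The same follows for the proportion of $[0,n]$. □

### 4.3 Proof of Theorem 3.0.2, part 4

Use Algorithm 1 with the parameters from part 2 of Lemma 4.1.2. Write $A=A(h)$ and $\bar\Delta=\mathbb E\Delta_*>0$. Since $r<1$, there is $\delta>0$ with $r(A+3\delta)<A-2\delta$.

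With positive probability the first iteration moves to a point with offset $W_0\le1$ and energy $E_0$ as large as we please. Condition on this move. Let $E_j$ and $W_j$ be the energy and offset just after the $j$th further accepted move, and put $\bar E_j=E_0+j\bar\Delta$. For a small $\epsilon>0$ and $j=0,1,\dots$, consider in order the following requirements:

- (a) $|E_j-\bar E_j|\le\epsilon\bar E_j$;
- (b) $W_j^2\le\epsilon\bar E_j$;
- (c) the chain stays at this point for at most $e^{(A+2\delta)\bar E_j}$ iterations;
- (d) it is aligned before it leaves.

We bound the probability of each kind of first failure.

Before the first failure, every move is made from an aligned state with energy at least $(1-\epsilon)E_0$. By Lemma 4.1.1 there is $t>0$ such that, for large $E_0$, both
$$e^{t(\Delta-(1+\epsilon)\bar\Delta)}\quad\text{and}\quad e^{t((1-\epsilon)\bar\Delta-\Delta)}$$
have conditional mean at most 1 for such moves. Their running products, set to zero once a move is made from any other state, are nonnegative supermartingales. By the maximal inequality, the first failure is of kind (a) with probability at most $2e^{-t\epsilon E_0}$.

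By the exponential moment bound, the first failure is of kind (b) with probability at most $\sum_jCe^{-c\epsilon\bar E_j}$.

Suppose (a) and (b) hold at stage $j$. If $\epsilon$ is small and $E_0$ is large, Lemmas 3.1.2 and 4.1.1 show that the acceptance probability at this point stays between $e^{-(A+\delta)\bar E_j}$ and $e^{-(A-\delta)\bar E_j}$. By Markov's inequality, (c) fails with probability at most $e^{-\delta\bar E_j}$.

If (c) holds through stage $j$, the chain leaves the $j$th point before time $T=e^{(A+3\delta)\bar E_j}$. By (11), the first failure is (d) at stage $j$ with probability at most
$$Ce^{-(A-\delta)\bar E_j}\,T^r\le Ce^{-\delta\bar E_j}.$$

The sum of all these bounds tends to zero as $E_0\to\infty$. So with positive probability nothing ever fails, and then $|X_n|\to\infty$. □

## 5 Application to a family of exponential models

Section 5 of [10] considers $\pi(x)\propto e^{-\gamma|x|^\beta}$. For $1<\beta<2$ it places no restriction on the finite bound $\bar h$.

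For $\beta=2$, Theorem 3.0.2 applies to the matrices $2\gamma H_n$. The theorem also holds for any positive $C^1$ density proportional to $e^{-|x|^2/2}$ outside a ball. For large $|x|$, proposals into that ball have acceptance ratio $\exp\{x^THx/8+O(|x|)\}>1$, so $\mathcal P_H(x,\cdot)$ is exactly the Gaussian kernel. For bounded $x$ our proofs used only positivity, continuity, and the bounds $e^{-\bar h|y|^2/4}\le f_H(x,y)\le C\pi(y)$ for large $|y|$. These remain valid.

For $\beta>2$ the sufficient conditions of [10] fail, although every fixed kernel is still ergodic. Here no nondegenerate range of step sizes is safe.

**Theorem 5.0.1.** *Let $\pi\propto e^{-\gamma|x|^\beta}$ on $\mathbb R^d$ with $\gamma>0$ and $\beta>2$. Let $0<\underline h<\bar h$, and let $r_1,r_2>0$ satisfy $r=r_1+r_2<1$. There is an adaptation of order $(r_1,r_2)$, with $H_n=h_nI$ and $h_n\in[\underline h,\bar h]$, under which the proportion of time spent in any bounded set tends to zero almost surely.*

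*Proof.* See Appendix B. □

### 5.1 Comparison with truncated drift

When the drift is truncated as in [1], a simultaneous geometric drift condition holds for these targets for every $\beta>1$ and every compact parameter set. The failures in Theorems 3.0.2 and 5.0.1 are therefore due to removing the truncation. For Gaussian targets, $h_d^{\rm e}$ is the point beyond which bounded parameters and diminishing adaptation no longer make up for its absence.

## 6 Concluding remarks

Theorem 3.0.2 decides ergodicity and recurrence for the class of all diminishing adaptations, except at the critical values $\bar h=h_d^{\rm e}$ and $\bar h=h_d^{\rm r}$, which we have not treated. Between the two thresholds our example needs small exponents $r_1,r_2$, and we have not found the largest exponents for which failure is possible.

Algorithms 1 and 2 are designed to fail. They show that a theorem for $\bar h>h_d^{\rm e}$ must use more about the adaptation than the fact that it diminishes. They do not show that the acceptance-rate rule of [10] fails. That rule reduces the step size during a long run of rejections, which works against the mechanism used here.

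## A Proof of Lemma 3.0.1

With dots denoting derivatives in $h$,
$$\frac{\partial}{\partial h}\log M_1(h,\theta)=\theta\Big[\frac{\dot s}{s(s+\theta)}-\frac{\dot\ell}{\ell(\ell-\theta)}\Big].$$
Let $4<h\le8$ and $0\le\theta\le1/4$. Then $s(s+\theta)\le1/8$ and $\dot s=2/h^2$, so the first term in the bracket is at least $2/h$. Also $\ell-h\dot\ell=4/h-1/2\ge0$ and $\ell\ge1$, so the second is at most $4/(3h)$. The bracket is therefore positive. At $\theta=0$ it is the derivative of $1/\ell-1/s$.

With $w=\sqrt{2h-4}\ge2$ we have $v=(w^2+4)/(2w+4)$, which is increasing. This proves part 1.

Suppose $M_d(h,A(h))\ge1$ and $h<h'\le2+2\sqrt5$. The function $M_d(h,\cdot)$ is convex and equals 1 at zero, so $M_d(h,A(h'))\ge1$. By part 1, $M_d(h',A(h'))>1$. This proves part 2.

For $h=4+\epsilon$, with error terms independent of $d$,
$$\log M_d(h,A(h))=-\frac\epsilon2(1+O(\epsilon))+\frac{(d-1)\epsilon^2}{32}(1+O(\epsilon)),$$
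$$M_d'(h)=-\frac8\epsilon(1+O(\epsilon))+\frac{d-1}2(1+O(\epsilon)).$$
Both are negative for small $\epsilon$. For large $d$, both change sign at $\epsilon=16/d+O(d^{-2})$.

Finally, direct substitution gives
$$M_d(h,A(h))=\frac{h^2-2h+8}{(h-2)(3h-4)}\Big(1-\frac{(h-4)^2}{8+4\sqrt{2h-4}}\Big)^{-(d-1)/2}.$$
This increases with $d$. At $h=2+2\sqrt5$ it is approximately $0.927$ for $d=4$ and $1.113$ for $d=5$. Also $M_d'(8)=-24/7+(d-1)(\sqrt3-1)$, which is negative for $d\le5$ and positive for $d\ge6$. This proves part 3. □

## B Proof of Theorem 5.0.1

Let $Q(y)=|\nabla\log\pi(y)|^2/8$. This is a multiple of $|y|^{2\beta-2}$, so it dominates both $|y|^\beta$ and $|y|^2$. Fix a ball $\mathcal B$. We claim that as $|y|\to\infty$, uniformly in $h\in[\underline h,\bar h]$ and $x\in\mathcal B$,
$$f_{hI}(x,y)=e^{-(h+o(1))Q(y)},\qquad a_{hI}(y)\le e^{-(h+o(1))Q(y)}.\tag{17}$$

For the first estimate, $q_{hI}(x,y)$ and $\pi(y)$ are both $e^{-o(Q(y))}$, while $q_{hI}(y,x)=e^{-(h+o(1))Q(y)}$.

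For the second, choose $\kappa\in(1/\beta,1/2)$. A proposal from $y$ lands in $\{|z|\le Q(y)^\kappa\}$ with probability $e^{-(h+o(1))Q(y)}$. Outside this set we use $f_{hI}(y,z)\le C\pi(z)/\pi(y)$. Its integral there is at most $\exp\{-cQ(y)^{\kappa\beta}\}$, which is negligible since $\kappa\beta>1$.

Choose $\zeta$ with $r\vee(\underline h/\bar h)<\zeta<1$. Run Algorithm 2 on $[\underline h,\bar h]$ with
$$F_N=\{y:\underline h\,Q(y)\ge\zeta\log N\}.$$
Take $N$ large enough that $F_N$ misses $\mathcal B$. We count the visits to $\mathcal B$ during $[N,2N)$ in two groups.

First suppose $X_n\in\mathcal B$ and $h_n=\underline h$. By (17), the next iteration enters $F_N$ with probability at least $N^{-\zeta-o(1)}$. By (11), the step size then reaches $\bar h$ before the chain moves, except with probability at most $N^{r-\zeta+o(1)}$. After that, the probability of a move within $N$ iterations is at most $N^{1-\zeta\bar h/\underline h+o(1)}=o(1)$. The last-visit argument used for (16) bounds the expected number of such $n$ by $N^{\zeta+o(1)}$.

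Next consider visits with $h_n\ne\underline h$. Each iteration in $F_N$ leaves that set with probability at most $N^{-\zeta+o(1)}$. The expected number of maximal stretches of the block spent outside $F_N$ is thus at most $1+N^{1-\zeta+o(1)}$. Each stretch contains on average $O(N^r)$ iterations with $h_n\ne\underline h$. These visits therefore contribute at most $N^{1-\zeta+r+o(1)}$.

Both exponents are less than 1, and the conclusion follows as it did from (16). □
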